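\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\begin{document}

\title{Optimal Degree of Taylor Remainder Bounds for\\ Reparameterized Deep Tanh Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stability proofs for Lyapunov-based deep neural network (DNN) controllers
use a bound on the error made by linearizing the network in its parameters.
Patil et al.\ bounded this error by the squared parameter error times a
quadratic polynomial in the input norm. The degree of such a bound depends on
how the network functions are parameterized, and this paper determines how far
it can be lowered. Consider a fully-connected tanh network of any depth with
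$d\geq2$ inputs, $N_1$ first-layer neurons, and $p$ parameters ranging over a
compact convex set with nonempty interior, and let $D=N_1(d-1)$. We allow every
model that reproduces these network functions on $\R^d$, has $p+m$ parameters
in a compact convex set, and is $C^r$ in them, where $r\geq2$. The infimal
degree is $2$ if $m\leq(r-1)D$, and $2D/(D+m)$ otherwise. In particular, no
such $C^\infty$ model of any size improves on the quadratic degree. If a
sufficiently small positive uniform error is tolerated, the infimal degree with
$q$ parameters is $2D/q$. For Swish networks with $d,N_1\geq2$ and a parameter
set containing a neighborhood of the origin, we prove the same quadratic
barrier for exact models and show that their degree never falls below $1$.
\end{abstract}

\section{Introduction}

Adaptive controllers based on deep neural networks (DNNs) update all layers in
real time using the Jacobian of the network with respect to its parameters
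\cite{Patil2022,Le2025}. The accompanying Lyapunov analysis must dominate the
remainder $R$ of a first-order Taylor approximation. Patil, Fallin, Nino, Hart,
and Dixon \cite[Theorem 1]{Patil2025} showed that, on a compact convex
parameter set,
\begin{equation}
\norm{R}\leq\big(a_2\norm{\sigma}^2+a_1\norm{\sigma}+a_0\big)\Vert\tilde\theta\Vert^2,
\label{eq:source}
\end{equation}
where $\sigma$ is the input and $\tilde\theta$ is the parameter error. Herrera,
Krach, and Teichmann \cite{Herrera} obtained related upper bounds, together
with lower bounds that grow exponentially in the depth. Both works use the
standard weights as coordinates. However, the degree in (\ref{eq:source})
depends on the coordinates. For a scalar input, the second derivative of
$\tanh(w\sigma)$ in $w$ has worst-case order $\sigma^2$, whereas after the
substitution $w=\mu^3$ its second derivative in $\mu$ is $O(|\sigma|^{2/3})$.
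A lower bound in the standard weights therefore does not decide whether
(\ref{eq:source}) can be improved by a change of variables or by passing to a
larger architecture.

This paper decides that question for tanh networks of every depth and width
with $d\geq2$ inputs and a compact convex parameter set with nonempty interior.
Let $D=N_1(d-1)$, where $N_1$ is the width of the first hidden layer. Over all
models that reproduce the network functions on $\R^d$, are $C^r$ in a compact
convex set of parameters, and have $m$ more parameters than the network,
Theorem \ref{thm:exact} shows that the infimal degree is
\begin{equation}
\beta_r(m)=\begin{cases}2,& 0\leq m\leq(r-1)D,\\[2pt]
\dfrac{2D}{D+m},& m>(r-1)D.\end{cases}
\label{eq:law}
\end{equation}
For example, take three inputs and ten first-layer neurons. No $C^2$ model with
$20$ extra parameters has a subquadratic remainder, but $21$ extra parameters
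give every degree above $40/41$. For $C^\infty$ models, no number of extra
parameters helps. Theorem \ref{thm:approx} gives the corresponding law when a
small uniform error is tolerated. Theorem \ref{thm:swish} treats Swish networks
under Assumption \ref{assm}(S) below. Its answer is complete for one hidden
layer and leaves a finite range of $m$ open for deeper networks.

The tools are classical. The quadratic barrier uses the decomposition of Morse
\cite{Morse} that underlies Sard's theorem \cite{Sard}, and the constructions
adapt Whitney's example of a function with an interval of critical values
\cite{Whitney}. The counting argument is in the spirit of Yomdin's quantitative
Sard theorem \cite{Yomdin} and of entropy bounds for Lipschitz
parameterizations \cite[Section 5]{DeVore}. We also need the generic linear
independence of the parameter derivatives. For tanh this is known: it is
closely tied to Fefferman's identifiability theorem \cite{Fefferman}, and Grohs
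and Tr\"odler \cite{Grohs} characterize the parameters at which it holds. A
short derivation from Ax's theorem \cite{Ax} is included to cover Swish as
well. To our knowledge, the degree in (\ref{eq:source}) has not previously been
optimized over parameterizations.

The results concern growth in the input norm for a fixed network class.
Multiplicative constants are not tracked, and the constructions are meant to
locate the limits of (\ref{eq:source}) rather than to serve as controllers.

\section{Preliminaries on Deep Neural Networks and Their Parameterizations}

Consider a DNN with $k\geq1$ hidden layers of widths $N_1,\ldots,N_k$, input
size $N_0=d$, and output size $N_{k+1}=n$, given by
\begin{equation}
\Phi_0\triangleq W_0\sigma+b_0,\qquad
\Phi_j\triangleq W_j\,\varsigma(\Phi_{j-1})+b_j\quad(1\leq j\leq k),\qquad
\Phi(\sigma,\theta)\triangleq\Phi_k .
\label{eq:dnn}
\end{equation}
The activation $\varsigma$ acts entrywise, and $\theta\in\Theta\subset\R^p$
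lists the $p=\sum_{j=0}^k(N_j+1)N_{j+1}$ weights and biases. This is the
architecture of \cite{Patil2025}, without the weights that feed its constant
bias nodes and do not affect the output. The rows of $W_0$ are denoted by
$w_1,\ldots,w_{N_1}$. Their directions have
\[
D\triangleq N_1(d-1)
\]
degrees of freedom.

\begin{assumption}\label{assm}
The input size satisfies $d\geq2$, the set $\Theta$ is compact and convex with
nonempty interior, and one of the following holds:
\begin{itemize}
\item[(T)] $\varsigma=\tanh$;
\item[(S)] $\varsigma(z)=z/(1+e^{-z})$ (Swish), $N_1\geq2$, and $0$ is an
interior point of $\Theta$.
\end{itemize}
\end{assumption}

\begin{rem}
Since $1/(1+e^{-z})=(1+\tanh(z/2))/2$, an invertible linear change of $\theta$
turns a logistic network into a tanh network. The theorems for case (T)
therefore also hold for the logistic activation.
\end{rem}

Assumption \ref{assm} is in force throughout. Let
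$\sigma_a\triangleq[\sigma^\top\ 1]^\top$. Estimates involving $s\geq1$ are
uniform over $\norm{\sigma_a}\leq s$. Positive constants $c,C$ may change from
line to line and never depend on $s$. The symbols $\partial$ and $\partial^2$
denote first and second derivatives with the input $\sigma$ held fixed. On
bounded sets of parameters,
\begin{equation}
\norm{\Phi}+\norm{\partial\Phi}\leq Cs,\qquad \norm{\partial^2\Phi}\leq Cs^2 .
\label{eq:growth}
\end{equation}
These are the orders of growth found in \cite{Patil2025}. They follow by
induction over the layers because $\varsigma'$ and $\varsigma''$ are bounded.

Let $r\in\{2,3,\ldots,\infty\}$. A \emph{$C^r$ model with $q$ parameters}
consists of a compact convex set $\Omega\subset\R^q$ and a map
$\Psi(\sigma,\omega)\in\R^n$ that, for each $\sigma\in\R^d$, is $C^r$ in
$\omega$ on a fixed open neighborhood of $\Omega$. No regularity in $\sigma$ is
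required, although the models constructed below are jointly continuous. The
model has \emph{tolerance} $\varepsilon$ if for every $\theta\in\Theta$ there
is an $\omega\in\Omega$ with
\[
\sup_{\sigma\in\R^d}\norm{\Psi(\sigma,\omega)-\Phi(\sigma,\theta)}\leq\varepsilon .
\]
It is \emph{exact} if it has tolerance $0$. The choice of $\omega$ need not be
continuous in $\theta$, and the model may contain other functions too. Let
$\rho_\Psi(s)\in[0,\infty]$ be the least number such that
\begin{equation}
\norm{\Psi(\sigma,\omega^*)-\Psi(\sigma,\hat\omega)
-\partial\Psi(\sigma,\hat\omega)(\omega^*-\hat\omega)}
\leq\rho_\Psi(s)\norm{\omega^*-\hat\omega}^2
\label{eq:rho}
\end{equation}
for all $\omega^*,\hat\omega\in\Omega$ and $\norm{\sigma_a}\leq s$. The
\emph{degree} of the model is the infimum of all $\beta>0$ with
$\rho_\Psi(s)=O(s^\beta)$ as $s\to\infty$. For an integer $m\geq0$, let
$\beta_r(m)$ be the infimum of the degrees of exact $C^r$ models with $p+m$
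parameters. Appending unused parameters to $\theta$ and applying
(\ref{eq:growth}) gives $\beta_r(m)\leq2$.

\section{Bounding Analysis for Arbitrary Parameterizations}

This section develops the estimates behind (\ref{eq:law}). Lemmas
\ref{lem:rank} and \ref{lem:ball} find an open set of networks whose parameters
can be read from their outputs. Lemmas \ref{lem:morse} and \ref{lem:barrier}
establish the quadratic barrier, Lemma \ref{lem:count} gives the lower bound
beyond the barrier, and Lemma \ref{lem:construct} gives the matching
construction.

\begin{lem}\label{lem:rank}
Suppose that the entries of $\theta_0$ are linearly independent over
$\mathbb{Q}$. If $\partial\Phi(\sigma,\theta_0)\tau=0$ for all $\sigma\in\R^d$,
then $\tau=0$.
\end{lem}

\begin{proof}
Ax's theorem \cite{Ax} states that if $y_1,\ldots,y_M\in t\,\mathbb{C}[[t]]$
are linearly independent over $\mathbb{Q}$, then
$\mathbb{C}(t)(y_1,\ldots,y_M,e^{y_1},\ldots,e^{y_M})$ has transcendence degree
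at least $M$ over $\mathbb{C}(t)$.

Restrict $\sigma$ to a coordinate axis with coordinate $t$. To a hidden neuron
with preactivation $z(t)$, attach $(x,g)=(\tanh z,1)$ in case (T) and
$(x,g)=(1/(1+e^{-z}),z)$ in case (S). Then $\varsigma(z)=gx$, and
$\varsigma'(z)$ equals $1-x^2$ or $x+zx(1-x)$, respectively. In both cases it
is quadratic in $x$ with leading coefficient $-g$. Every preactivation $z$, and
its derivative $\dot z$ in the direction $\tau$, is a polynomial in $t$ and the
variables $x$ of earlier layers.

We claim that the functions $x$ in the first $j$ hidden layers are
algebraically independent over $\mathbb{C}(t)$. Assume this for $j-1$, and
consider a nontrivial rational combination of preactivations in the first $j$
layers. If it involves only the first layer, then it is affine in $t$ with
nonzero slope. Otherwise, fix a neuron in the layer just before the deepest one
involved. The coefficient of its variable $x$ in the combination is its $g$
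times a nontrivial rational combination of weights. This is nonzero, since
$g=0$ would make $x$ constant. Hence, the combination is never constant. Apply
Ax's theorem to the series $2(z-z(0))$ in case (T), or $z-z(0)$ in case (S).
These series and their exponentials generate the same field over
$\mathbb{C}(t)$ as the functions $x$, which proves the claim.

Now let $z=\sum_ia_i\varsigma(z_i)+b$ be an output, or a preactivation beyond
the first layer, and suppose that $\dot z=0$. Then
\[
\sum_i\big(\dot a_ig_ix_i+a_i\varsigma'(z_i)\dot z_i\big)+\dot b=0 .
\]
The coefficient of $x_i^2$ is $-a_ig_i\dot z_i$, so every $\dot z_i$ vanishes.
The remaining coefficients give $\dot a_i=0$ and $\dot b=0$. Descending from
the outputs shows that all entries of $\tau$ beyond the first layer vanish, and
that $\dot W_0\sigma+\dot b_0=0$ on the chosen axis. Using all $d$ axes yields
$\tau=0$.
\end{proof}

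Where all $w_{i,1}\neq0$, define
$u_i\triangleq(w_{i,2},\ldots,w_{i,d})/w_{i,1}$ and
$u\triangleq(u_1,\ldots,u_{N_1})\in\R^D$. Let $v\in\R^{p-D}$ list the numbers
$w_{i,1}$ and the entries of $\theta$ outside $W_0$. Then $(u,v)$ are smooth
coordinates for $\theta$.

\begin{lem}\label{lem:ball}
There is an open ball $\mathcal{O}\subset\Theta$, on which all $w_{i,1}$ are
bounded away from zero, with the following properties.
\begin{itemize}
\item[(i)] There is a list $\mathcal{E}$ of $p$ evaluations, each of one output
coordinate at one input, such that
$\theta\mapsto\mathcal{E}\Phi(\cdot,\theta)$ is a bi-Lipschitz $C^\infty$
diffeomorphism from $\mathcal{O}$ onto an open subset of $\R^p$.
\item[(ii)] If $\theta\in\mathcal{O}$ and $\tau\in\R^p$ satisfy
$\partial^2\Phi(\sigma,\theta)[\tau,\tau]=o(s^2)$, then
$\partial u(\theta)\tau=0$.
\item[(iii)] In case (T), there are $c_0,C>0$ such that, for all
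$\theta,\theta'\in\mathcal{O}$ and $s\geq1$,
\[
\sup_{\norm{\sigma_a}\leq s}\norm{\Phi(\sigma,\theta)-\Phi(\sigma,\theta')}\leq c_0
\quad\Longrightarrow\quad\norm{u(\theta)-u(\theta')}\leq C/s .
\]
\item[(iv)] In case (S), the entries of $W_1,\ldots,W_k$ are positive on
$\mathcal{O}$.
\end{itemize}
\end{lem}

\begin{proof}
In case (T), let $H(y,\theta)$ be the first output of the DNN when the
activations of its first hidden layer are replaced by $y$. For adjacent
vertices $y,y'$ of $\{-1,1\}^{N_1}$, the analytic function
$H(y,\theta)-H(y',\theta)$ is nonzero when all weights are positive, and hence
for almost every $\theta$.

Choose an interior point $\theta_0$ of $\Theta$ with rationally independent
entries and pairwise nonparallel rows $w_i$. In case (T), choose it so that all
the differences above are nonzero, and let $5c_0$ be their least absolute
value. In case (S), choose it with positive $W_1,\ldots,W_k$. Let
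$\mathcal{O}$ be a small ball about $\theta_0$ on which the rows remain
nonparallel and the nonzero signs persist. This gives (iv). In case (T), we
also require
\begin{equation}
|H(\bar y,\theta)-H(y,\theta_0)|\leq c_0
\label{eq:H}
\end{equation}
for all $\theta\in\mathcal{O}$, all vertices $y$, and all $\bar y$ in a fixed
neighborhood of $y$. By Lemma \ref{lem:rank}, some $p$ evaluations have
linearly independent gradients at $\theta_0$. The inverse function theorem
gives (i) after $\mathcal{O}$ is shrunk.

For (ii), fix $i$ and take $x\perp w_i$ with $w_l\cdot x\neq0$ for all
$l\neq i$. Such $x$ are dense in $w_i^\perp$. Consider $\sigma=\sigma_0+tx$ as
$t\to\infty$. The $i$th first-layer preactivation is a constant $\zeta$, which
can be prescribed through $\sigma_0$. The others diverge linearly.

In case (T), the other first-layer activations tend to $\pm1$, and their
parameter derivatives decay exponentially. Let $g(\zeta)$ be the value of
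$H(\cdot,\theta)$ with these limiting signs and with $\tanh\zeta$ in position
$i$. The chain rule gives, for the first output,
\begin{equation}
t^{-2}\,\partial^2\Phi^{(1)}(\sigma_0+tx,\theta)[\tau,\tau]
\longrightarrow g''(\zeta)\,(\dot w_i\cdot x)^2,
\label{eq:limit}
\end{equation}
where $\dot w_i$ is the component of $\tau$ corresponding to $w_i$. The
function $g$ is bounded, and it is nonconstant by (\ref{eq:H}). Thus,
$g''(\zeta)\neq0$ for some $\zeta$.

In case (S), replace $x$ by $-x$ if necessary so that some $w_l\cdot x>0$, and
take $\zeta=0$. By (iv), all deeper preactivations tend linearly to $+\infty$.
Since $\varsigma''$ decays exponentially at $\pm\infty$ and
$\varsigma'(+\infty)=1$, (\ref{eq:limit}) holds with $g''(\zeta)$ replaced by
$\varsigma''(0)(W_k\cdots W_1)_{1,i}$. This is positive because
$\varsigma''(0)=1/2$.

In either case, the hypothesis of (ii) forces $\dot w_i\cdot x=0$. Hence,
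$\dot w_i$ is a multiple of $w_i$, which means that
$\partial u_i(\theta)\tau=0$.

For (iii), fix $i$ and choose a basis of $\R^{d-1}$ whose elements $\xi$
satisfy $w_l\cdot(-u_i\cdot\xi,\xi)\neq0$ at $\theta_0$ for all $l\neq i$. Let
primes refer to $\theta'$, and suppose that
$\delta\triangleq\norm{u_i-u_i'}>0$. Some basis element satisfies
$|(u_i-u_i')\cdot\xi|\geq c\delta$. For
$x\triangleq(-\frac12(u_i+u_i')\cdot\xi,\xi)$,
\[
w_i\cdot x=\tfrac12w_{i,1}(u_i-u_i')\cdot\xi,\qquad
w_i'\cdot x=-\tfrac12w_{i,1}'(u_i-u_i')\cdot\xi .
\]
These numbers have opposite signs and magnitudes at least $c\delta$. If
$\mathcal{O}$ is small enough, then for $l\neq i$ the numbers $w_l\cdot x$ and
$w_l'\cdot x$ have equal signs and magnitudes at least $c$. Take
$\sigma=Tx/\delta$ with $T$ a large constant. The first-layer activations of
the two networks then lie in the neighborhoods of two adjacent vertices, so
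their outputs differ by at least $3c_0$ by (\ref{eq:H}). Since
$\norm{\sigma_a}\leq C/\delta$, the hypothesis of (iii) implies $s<C/\delta$.
\end{proof}

The next lemma is a form of Morse's decomposition \cite{Morse}. For
$A\subset\R^q$, let $I^j(A)$ denote the functions that are $C^j$ on a
neighborhood of $A$ and vanish on $A$. Vector and matrix functions are treated
entrywise. A \emph{piece} of $A$ of dimension $e\in\{0,\ldots,q\}$ is a pair
$(\psi,B)$, where $\psi$ is a $C^1$ map from an open subset of $\R^e$ to $\R^q$
and $B\subset\psi^{-1}(A)$. Pieces \emph{cover} $A$ if the sets $\psi(B)$ do.

\begin{lem}\label{lem:morse}
Let $A\subset\R^q$ and let $\kappa$ be an integer.
\begin{itemize}
\item[(a)] If $\kappa\geq1$, then $A$ is covered by countably many pieces
$(\psi,B)$ such that $\psi$ is a $C^\kappa$ immersion and
$\partial(f\circ\psi)=0$ on $B$ for every $f\in I^\kappa(A)$.
\item[(b)] If $\kappa\geq0$, then $A$ is covered by countably many pieces
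$(\psi,B)$ such that $f(\psi(y))=o(\norm{y-x}^j)$ as $y\to x$, for every
$x\in B$, $0\leq j\leq\kappa$, and $f\in I^j(A)$.
\end{itemize}
\end{lem}

\begin{proof}
For (a), use induction on $q$, the case $q=0$ being trivial. The points of $A$
at which every $f\in I^\kappa(A)$ has zero gradient form a piece with $\psi$
the identity. Near any other point, $A$ lies in a $C^\kappa$ hypersurface by
the implicit function theorem. Countably many such neighborhoods cover these
points. Apply the induction hypothesis to the preimage of $A$ under a
parameterization of each hypersurface, and compose.

For (b), use induction on $\kappa$. The identity suffices for $\kappa=0$. For
$\kappa\geq1$, take a piece $(\psi_1,B_1)$ from (a), cover $B_1$ by pieces
$(\psi_2,B)$ from (b) with $\kappa-1$, and put $\psi=\psi_1\circ\psi_2$ where
it is defined. For $j<\kappa$, apply the induction hypothesis to
$f\circ\psi_1$. For $j=\kappa$, apply it to
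$\partial(f\circ\psi_1)\in I^{\kappa-1}(B_1)$. This gives
$\partial(f\circ\psi)(y)=o(\norm{y-x}^{\kappa-1})$, and integration along the
segment from $x$ to $y$ completes the proof.
\end{proof}

\begin{lem}\label{lem:barrier}
Let $2\leq r<\infty$. No exact $C^r$ model with $q\leq p+(r-1)D$ parameters
satisfies $\rho_\Psi(s)=o(s^2)$.
\end{lem}

\begin{proof}
Suppose that such a model exists. Let $E$ be the set of $\omega\in\Omega$ for
which $\Psi(\cdot,\omega)=\Phi(\cdot,\theta)$ for some $\theta\in\mathcal{O}$.
Composing $\omega\mapsto\mathcal{E}\Psi(\cdot,\omega)$ with the inverse of the
diffeomorphism in Lemma \ref{lem:ball}(i) defines a $C^r$ map $\pi$ from a
neighborhood of $E$ to $\mathcal{O}$. It satisfies $\pi(E)=\mathcal{O}$ and
\[
G_\sigma\triangleq\Psi(\sigma,\cdot)-\Phi(\sigma,\pi(\cdot))\in I^r(E)
\quad\text{for all }\sigma\in\R^d .
\]
We reach a contradiction by showing that $\pi(E)$ has Lebesgue measure zero.

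\emph{Step 1: derivatives of the model.} Restrict the model to the affine hull
of $E$. This increases neither $q$ nor $\rho_\Psi$, and $\Omega$ now has
nonempty interior. By (\ref{eq:rho}),
$\norm{\partial^2\Psi[\tau,\tau]}\leq2\rho_\Psi(s)\norm{\tau}^2$ in the
interior of $\Omega$, and hence on $\Omega$ by continuity. Given $\omega\in E$,
choose $\omega_1,\ldots,\omega_q\in E$ so that the vectors $\omega_i-\omega$
form a basis. Since $\Psi=O(s)$ on $E$, (\ref{eq:rho}) gives
$\partial\Psi(\sigma,\omega)(\omega_i-\omega)=O(s+\rho_\Psi(s))$. Thus,
\begin{equation}
\partial\Psi(\sigma,\omega)=o(s^2),\qquad
\partial^2\Psi(\sigma,\omega)=o(s^2)\qquad\text{for each fixed }\omega\in E .
\label{eq:small}
\end{equation}
By the chain rule, (\ref{eq:small}) is preserved when $\Psi$ is composed with a
$C^2$ map of the parameters.

\emph{Step 2: the first-layer directions are critical.} Apply Lemma
\ref{lem:morse}(a) to $E$ with $\kappa=r$. It suffices to treat one piece
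$(\psi,B)$. Compose $\Psi$, $\pi$, and $G_\sigma$ with $\psi$, keep their
names, and rename $B$ as $E$ and its dimension as $q$. The bound on $q$ and
(\ref{eq:small}) still hold, and now $\partial G_\sigma\in I^{r-1}(E)$ for
every $\sigma$.

Apply Lemma \ref{lem:morse}(a) again, with $\kappa=r-1$, and fix a piece
$(\iota,B)$ of dimension $e$. Let $x\in B$, and let $\tau$ lie in the range of
$\partial\iota(x)$. Then $\partial^2G_\sigma[\tau,\tau]=0$ at $\iota(x)$, i.e.,
\[
\partial^2\Phi[\partial\pi\,\tau,\partial\pi\,\tau]
=\partial^2\Psi[\tau,\tau]-\partial\Phi\;\partial^2\pi[\tau,\tau] .
\]
The right side is $o(s^2)$ by (\ref{eq:growth}) and (\ref{eq:small}). With
$U\triangleq u\circ\pi$, Lemma \ref{lem:ball}(ii) yields
\begin{equation}
\partial U(\iota(x))\,\partial\iota(x)=0\quad\text{for all }x\in B .
\label{eq:critical}
\end{equation}

\emph{Step 3: volume of the image.} After splitting $B$ into finitely many
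subsets, assume that $\partial U$ has constant rank $\ell$ on $\iota(B)$ and
that a fixed set of $\ell$ rows is independent there. Write $U=(U_1,U_2)$,
where $U_1$ consists of the corresponding components. Either block may be
empty. Since $\iota$ is an immersion, (\ref{eq:critical}) gives $e\leq q-\ell$.
On a neighborhood of $\iota(B)$, define the $C^{r-1}$ matrices
\[
\Lambda\triangleq\partial U_2\,\partial U_1^\top
\big(\partial U_1\,\partial U_1^\top\big)^{-1},\qquad
Z\triangleq\partial U_2-\Lambda\,\partial U_1 .
\]
The rank condition gives $Z\circ\iota\in I^{r-1}(B)$, and (\ref{eq:critical})
gives $\partial(U_1\circ\iota)\in I^{r-2}(B)$.

Apply Lemma \ref{lem:morse}(b) to $B$ with $\kappa=r-1$. Fix a piece
$(\psi',B')$ of dimension $e'\leq e$, and put $\xi=\iota\circ\psi'$. Pieces of
dimension zero have null image, so assume that $e'\geq1$. Fix $x\in B'$ and let
$\Lambda_0=\Lambda(\xi(x))$. As $t=\norm{y-x}\to0$,
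\begin{align*}
\partial(U_1\circ\xi)(y)&=o(t^{r-2}),\\
\partial\big((U_2-\Lambda_0U_1)\circ\xi\big)(y)
&=Z(\xi(y))\,\partial\xi(y)
+\big(\Lambda(\xi(y))-\Lambda_0\big)\,\partial(U_1\circ\xi)(y)=o(t^{r-1}),
\end{align*}
where the second line uses that $\Lambda\circ\xi$ is $C^1$. Therefore, on the
ball of radius $t$ about $x$, the functions $U_1\circ\xi$,
$(U_2-\Lambda_0U_1)\circ\xi$, and $v\circ\pi\circ\xi$ vary by $o(t^{r-1})$,
$o(t^r)$, and $O(t)$, respectively. A shear preserves volume, and $D\geq1$.
Hence, in the coordinates $(u,v)$, the image of this ball under $\pi\circ\xi$
has volume
\[
o\big(t^{(r-1)\ell+r(D-\ell)+p-D}\big)=o\big(t^{p+(r-1)D-\ell}\big)=o(t^{e'}),
\]
because $e'\leq q-\ell\leq p+(r-1)D-\ell$.

Finally, take a bounded subset of $B'$ and any $\delta>0$. For each of its
points $x$, choose $0<t_x\leq1$ such that the ball of radius $5t_x$ about $x$
has image of volume at most $\delta t_x^{e'}$. The Vitali covering lemma
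selects disjoint balls of radii $t_x$ whose fivefold enlargements cover the
subset. For these balls, $\sum t_x^{e'}\leq C$ with $C$ independent of
$\delta$. The image of the subset thus has outer measure at most $C\delta$ and
is null. A countable union of such images contains the original set
$\pi(E)=\mathcal{O}$, which is a contradiction.
\end{proof}

\begin{lem}\label{lem:count}
In case (T), let $\varepsilon_0\triangleq c_0/5$. If a $C^2$ model with $q$
parameters has tolerance $\varepsilon_0$ and $\rho_\Psi(s)=O(s^\beta)$ with
$\beta>0$, then $\beta q\geq2D$. If the model is exact, then
$\beta(q-p+D)\geq2D$.
\end{lem}

\begin{proof}
For each $\theta\in\mathcal{O}$, choose $\omega(\theta)\in\Omega$ that
reproduces $\Phi(\cdot,\theta)$ within the tolerance, and exactly if the model
is exact. For large $s$, let $h=cs^{-\beta/2}$, with $c$ so small that
$\rho_\Psi(s)h^2\leq\varepsilon_0$. Partition $\Omega$ into $O(h^{-q})$
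nonempty cells of diameter at most $h$. Fix a cell and a point $\hat\omega$ in
it. For $\omega(\theta)$ in this cell, define
\[
P_\theta\triangleq\Psi(\cdot,\hat\omega)
+\partial\Psi(\cdot,\hat\omega)\big(\omega(\theta)-\hat\omega\big).
\]
In the supremum norm over $\norm{\sigma_a}\leq s$, the function $P_\theta$ is
within $2\varepsilon_0$ of $\Phi(\cdot,\theta)$. The tanh networks in $\Theta$
are uniformly bounded, so the functions $P_\theta$ have norm at most a constant
$M$ independent of $s$. They span a space of dimension at most $q+1$. By the
usual volume comparison in a finite-dimensional normed space, they split into
at most $(1+4M/\varepsilon_0)^{q+1}$ groups of diameter at most
$\varepsilon_0$.

Networks in one group differ by at most $5\varepsilon_0=c_0$. By Lemma
\ref{lem:ball}(iii), $u$ varies by at most $C/s$ on each group. There are
$O(h^{-q})$ groups in total, and $u(\mathcal{O})$ is open in $\R^D$. Hence,
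$h^{-q}s^{-D}\geq c$, and letting $s\to\infty$ gives $\beta q\geq2D$.

If the model is exact, then
$\mathcal{E}\Phi(\cdot,\theta)=\mathcal{E}\Psi(\cdot,\omega(\theta))$. The map
$\omega\mapsto\mathcal{E}\Psi(\cdot,\omega)$ is Lipschitz on $\Omega$, so Lemma
\ref{lem:ball}(i) shows that $v$ varies by at most $Ch$ on each group.
Comparing volumes in $\R^p$ gives $h^{-q}s^{-D}h^{p-D}\geq c$, and hence
$\beta(q-p+D)\geq2D$.
\end{proof}

The constructions use a tree of cubes, as in \cite{Whitney}. Let $Q,M$ be
positive integers and let $\lambda\in(0,1)$ satisfy
\begin{equation}
\lfloor1/(3\lambda)\rfloor^Q\geq M .
\label{eq:pack}
\end{equation}
Then $K_\emptyset\triangleq[0,1]^Q$ contains $M$ closed cubes of side $\lambda$
whose closed concentric doubles are pairwise disjoint and lie in its interior.
Iterating gives a cube $K_a$ of side $\lambda^{|a|}$ for every word $a$ of
length $|a|$ over $M$ letters. For $|a|\geq1$, let $a^-$ be $a$ without its
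last letter. Rescaling a fixed bump function gives $C^\infty$ functions
$\chi_a:\R^Q\to[0,1]$ that equal $1$ on $K_a$, are supported in its double, and
satisfy $\norm{\partial^j\chi_a}\leq C_j\lambda^{-j|a|}$.

\begin{lem}\label{lem:construct}
Let $F(\sigma,\alpha,\nu)$ be $C^\infty$, where $\alpha\in\R^{D'}$,
$\nu\in\R^{p-D'}$, and $D'\geq1$. Let $\mathcal{A}$ and $\mathcal{V}$ be closed
cubes such that every $\Phi(\cdot,\theta)$ with $\theta\in\Theta$ equals
$F(\cdot,\alpha,\nu)$ for some $(\alpha,\nu)\in\mathcal{A}\times\mathcal{V}$.
Let $\beta>0$ and $2\leq r<\gamma<(D'+m)/D'$. Suppose that
\begin{equation}
\norm{F(\sigma,\alpha,\nu)-F(\sigma,\alpha',\nu)}
\leq Cs^\beta\norm{\alpha-\alpha'}^{2/\gamma},\qquad
\norm{\partial_\nu^2F(\sigma,\alpha,\nu)}\leq Cs^\beta,
\label{eq:hyp}
\end{equation}
uniformly for $\alpha,\alpha'\in\mathcal{A}$ and $\nu$ in bounded sets. Then
there is an exact $C^r$ model with $p+m$ parameters and
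$\rho_\Psi(s)=O(s^\beta)$.
\end{lem}

\begin{proof}
Take $Q=D'+m$, $M=J^{D'}$, and $\lambda=J^{-1/\gamma}$. Since $Q/\gamma>D'$,
(\ref{eq:pack}) holds for a large integer $J$. Subdivide $\mathcal{A}$
repeatedly into $J^{D'}$ equal cubes, index them by the same words, and let
$\alpha_a$ be their centers. Then
$\norm{\alpha_a-\alpha_{a^-}}\leq C\lambda^{\gamma|a|}$. Define
$\Delta_a\triangleq F(\sigma,\alpha_a,\nu)-F(\sigma,\alpha_{a^-},\nu)$ and
\begin{equation}
\Psi(\sigma,\eta,\nu)\triangleq F(\sigma,\alpha_\emptyset,\nu)
+\sum_{l=1}^\infty\sum_{|a|=l}\chi_a(\eta)\,\Delta_a(\sigma,\nu),\qquad
\Omega\triangleq[0,1]^Q\times\mathcal{V} .
\label{eq:model}
\end{equation}
This model has $Q+p-D'=p+m$ parameters.

For bounded $\sigma$ and $\nu$, the function $\Delta_a$ and its
$\nu$-derivatives up to order $r$ are $O(\lambda^{\gamma|a|})$. The supports at
each level are disjoint, so the $l$th inner sum has local $C^r$ norm
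$O(\lambda^{(\gamma-r)l})$ in $(\eta,\nu)$. Thus, $\Psi$ is $C^r$ in its
parameters. Given $\alpha\in\mathcal{A}$, choose an infinite branch of words
whose subcubes of $\mathcal{A}$ contain $\alpha$, and let $\eta$ be the common
point of the corresponding cubes $K_a$. At this $\eta$, the series telescopes
to $F(\sigma,\alpha,\nu)$. Hence, the model is exact.

It remains to bound the Hessian. By (\ref{eq:hyp}),
$\norm{\Delta_a}\leq Cs^\beta\lambda^{2|a|}$ and
$\norm{\partial_\nu^2\Delta_a}\leq Cs^\beta$ for $\nu$ within distance $1$ of
$\mathcal{V}$. Taylor's formula in $\nu$ with a step of length $\lambda^{|a|}$
gives, on $\mathcal{V}$,
\[
\norm{\partial_\nu\Delta_a}\leq2\lambda^{-|a|}\sup\norm{\Delta_a}
+\lambda^{|a|}\sup\norm{\partial_\nu^2\Delta_a}\leq Cs^\beta\lambda^{|a|} .
\]
Therefore, $\norm{\partial^2(\chi_a\Delta_a)}\leq Cs^\beta$, with $C$
independent of $a$. Consider a partial sum of (\ref{eq:model}) and a point
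$\eta$. Let $a$ be the longest word in this sum for which the double of $K_a$
contains $\eta$. Near $\eta$, the cutoffs of the proper ancestors of $a$ equal
$1$, and all remaining cutoffs other than $\chi_a$ vanish. The partial sum is
thus locally equal to
\[
F(\sigma,\alpha_{a^-},\nu)+\chi_a(\eta)\Delta_a(\sigma,\nu),
\]
or to $F(\sigma,\alpha_\emptyset,\nu)$ if there is no such word. Its Hessian
has norm at most $Cs^\beta$. The bound passes to the $C^2$ limit, and Taylor's
theorem on the convex set $\Omega$ gives $\rho_\Psi(s)\leq Cs^\beta$.
\end{proof}

\begin{rem}
For each parameter value, (\ref{eq:model}) is a convex combination of two
functions $F(\cdot,\alpha,\nu)$. In the applications below, every function in
the model is therefore itself a DNN of the original depth and at most twice the
original widths.
\end{rem}

\section{Optimal Bounds on the First-Order Taylor Remainder}

The preceding lemmas are now combined. The first theorem determines how far the
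degree in (\ref{eq:source}) can be lowered without losing any network function.
For $r=\infty$, the quantity $(r-1)D$ is read as $\infty$.

\begin{thm}\label{thm:exact}
Under Assumption \ref{assm}(T), for all $r\in\{2,3,\ldots,\infty\}$ and all
integers $m\geq0$,
\[
\beta_r(m)=2\quad\text{if }m\leq(r-1)D,\qquad\qquad
\beta_r(m)=\frac{2D}{D+m}\quad\text{if }m>(r-1)D .
\]
In the first case, every exact $C^r$ model with $p+m$ parameters satisfies
$\limsup_{s\to\infty}\rho_\Psi(s)/s^2>0$.
\end{thm}

\begin{proof}
The first case follows from Lemma \ref{lem:barrier} and $\beta_r(m)\leq2$. For
$r=\infty$, apply that lemma with a sufficiently large finite order. In the
second case, Lemma \ref{lem:count} gives $\beta_r(m)\geq2D/(D+m)$.

For the upper bound, let $\mathbf{e}:\R^{d-1}\to\R^d$ be the spherical
coordinate map onto the unit sphere, and fix a positive integer $A$. Substitute
$w_i=\mu_i^A\mathbf{e}(\alpha_i)$ into (\ref{eq:dnn}) and denote the result by
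$F(\sigma,\alpha,\nu)$. Here $\alpha\in\R^D$ lists the angles, and $\nu$ lists
the $\mu_i$ and the entries of $\theta$ outside $W_0$. Sufficiently large cubes
$\mathcal{A}$ and $\mathcal{V}$ produce every $\theta\in\Theta$.

The $i$th first-layer activation has the form $\tanh(\pm t^A+b)$, where
$t=\mu_i|\mathbf{e}(\alpha_i)\cdot\sigma|^{1/A}$. Its first and second
derivatives in $(t,b)$ are bounded for $t\in\R$ and bounded $b$, and
$|\partial t/\partial\mu_i|\leq s^{1/A}$. The rest of the network is a smooth
function of arguments that stay in a compact set. Hence, for bounded $\nu$,
\begin{equation}
\norm{F}\leq C,\qquad\norm{\partial_\alpha F}\leq Cs,\qquad
\norm{\partial_\nu F}\leq Cs^{1/A},\qquad\norm{\partial_\nu^2F}\leq Cs^{2/A} .
\label{eq:F}
\end{equation}
Since $m>(r-1)D$, we can choose $r<\gamma<(D+m)/D$. Take $A\geq\gamma$. As
$2/\gamma<1$,
\[
\norm{F(\sigma,\alpha,\nu)-F(\sigma,\alpha',\nu)}
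\leq C\min\{1,s\norm{\alpha-\alpha'}\}
\leq Cs^{2/\gamma}\norm{\alpha-\alpha'}^{2/\gamma} .
\]
Thus, Lemma \ref{lem:construct} applies with $D'=D$ and $\beta=2/\gamma$.
Letting $\gamma$ increase to $(D+m)/D$ completes the proof.
\end{proof}

A control design usually tolerates some approximation error. The next theorem
shows that a small tolerance removes the jump and the dependence on smoothness,
although the degree stays positive for every finite number of parameters.

\begin{thm}\label{thm:approx}
Under Assumption \ref{assm}(T), there is an $\varepsilon_0>0$, depending only
on the architecture and $\Theta$, with the following property. For all
$0<\varepsilon\leq\varepsilon_0$, $q\geq1$, and $r\in\{2,3,\ldots,\infty\}$,
the infimum of the degrees of $C^r$ models with $q$ parameters and tolerance
$\varepsilon$ equals $2D/q$.
\end{thm}

\begin{proof}
The lower bound is Lemma \ref{lem:count}. For the upper bound, take $F$ as in
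(\ref{eq:F}). Subdivide $\mathcal{A}\times\mathcal{V}$ repeatedly, each time
into $J^A$ parts along every $\alpha$-axis and $J$ parts along every
$\nu$-axis. Each box has $M=J^{AD+p-D}$ children. With $Q=q$ and
$\lambda=J^{-(AD+p)/q}$, we have $\lambda^{-q}=MJ^D$, so (\ref{eq:pack}) holds
for a large integer $J$. Let $F_a(\sigma)$ be the value of $F$ at the center of
the box indexed by $a$, and define
\[
S_l(\sigma,\eta)\triangleq F_\emptyset(\sigma)
+\sum_{1\leq|a|\leq l}\chi_a(\eta)\big(F_a(\sigma)-F_{a^-}(\sigma)\big).
\]
Each $S_l$ is $C^\infty$, and $\norm{\partial_\eta^2S_l}\leq C\lambda^{-2l}$.

Given $\theta\in\Theta$, choose a branch of boxes containing a point
$(\alpha,\nu)$ that represents it, and let $\eta$ be the common point of the
corresponding cubes $K_a$. Then $S_l(\cdot,\eta)=F_a$ for the word $a$ of
length $l$ on this branch. By (\ref{eq:F}),
\[
\norm{S_l(\sigma,\eta)-\Phi(\sigma,\theta)}
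\leq C\big(\norm{\sigma_a}J^{-Al}+\norm{\sigma_a}^{1/A}J^{-l}\big).
\]
The right side is at most $\varepsilon$ whenever
$l\geq l(\sigma)\triangleq A^{-1}\log_J\norm{\sigma_a}+l_0$, where $l_0\geq0$
is a suitable constant. Extend $l\mapsto S_l$ to real $l\geq0$ by linear
interpolation, and set $\Psi(\sigma,\eta)\triangleq S_{l(\sigma)+1}(\sigma,\eta)$
with $\Omega=[0,1]^q$. Only levels between $l(\sigma)$ and $l(\sigma)+2$ are
used. Hence, $\Psi$ is a $C^\infty$ model with tolerance $\varepsilon$, and
\[
\norm{\partial^2\Psi}\leq C\lambda^{-2l(\sigma)}\leq Cs^{2(AD+p)/(Aq)} .
\]
The exponent tends to $2D/q$ as $A\to\infty$.
\end{proof}

The bound (\ref{eq:source}) has the same degree for sigmoidal and ReLU-like
activations. The last theorem shows that tanh and Swish behave differently once
the parameterization is free.

\begin{thm}\label{thm:swish}
Under Assumption \ref{assm}(S), let
$D'\triangleq\sum_{j=0}^{k-1}N_jN_{j+1}-N_k$. No exact $C^2$ model, with any
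number of parameters, satisfies $\rho_\Psi(s)=o(s)$. Moreover, for all
$r\in\{2,3,\ldots,\infty\}$,
\[
\beta_r(m)=2\quad\text{if }0\leq m\leq(r-1)D,\qquad\qquad
\beta_r(m)=1\quad\text{if }m>(r-1)D' .
\]
If $k=1$, then $D'=D$, and these two cases cover every $m$.
\end{thm}

\begin{proof}
Since $\varsigma(z)-\max\{z,0\}$ is bounded, Lemma \ref{lem:ball}(iv) gives,
for $\theta\in\mathcal{O}$ and $x\in\R^d$,
\[
\lim_{t\to\infty}t^{-1}\Phi^{(1)}(tx,\theta)=f_\theta(x)
\triangleq\sum_{i=1}^{N_1}(W_k\cdots W_1)_{1,i}\max\{w_i\cdot x,0\},
\]
with positive coefficients. Suppose that an exact model with $q$ parameters has
$\rho_\Psi(s)=o(s)$. Choose $\theta_1,\ldots,\theta_{q+2}\in\mathcal{O}$ whose
first-layer rows, taken together, are pairwise nonparallel. Each
$f_{\theta_j}$ is nondifferentiable at some point where all the others are
differentiable, so these functions are linearly independent. Let
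$\omega_j\in\Omega$ represent $\theta_j$. There are numbers $c_j$, not all
zero, with $\sum_jc_j=0$ and $\sum_jc_j\omega_j=0$. Linearizing at $\omega_1$
in (\ref{eq:rho}) gives
$\sum_jc_j\Psi(\sigma,\omega_j)=O(\rho_\Psi(s))=o(s)$. Hence,
$\sum_jc_jf_{\theta_j}=0$, which is a contradiction. In particular,
$\beta_r(m)\geq1$ for all $m$.

The case $m\leq(r-1)D$ follows from Lemma \ref{lem:barrier} as before. For
$m>(r-1)D'$, write each row of $W_{k-1}$ as $\mu_i^3$ times a unit vector in
spherical coordinates, where the unit vector is the constant $1$ if
$N_{k-1}=1$. Let $\alpha\in\R^{D'}$ list these angles and the entries of
$W_0,\ldots,W_{k-2}$. Let $\nu$ list the $\mu_i$, all biases, and the entries
of $W_k$. The resulting function $F$ satisfies
$\norm{\partial_\alpha F}\leq Cs$ by (\ref{eq:growth}). This gives the first
bound in (\ref{eq:hyp}) with $\beta=1$ for every $\gamma>2$.

A preactivation in the last hidden layer has the form $z=\mu^3\zeta+b$, where
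$\zeta=O(s)$. The function $\zeta$ depends on $\nu$ only through earlier
biases, and its first and second derivatives in them are bounded. Consequently,
every term of $\partial_\nu^2F$ is $O(s)$, except possibly bounded multiples of
\[
\varsigma''(z)(\partial_\mu z)^2=9\mu\zeta\,(z-b)\,\varsigma''(z).
\]
This term is also $O(s)$ because $\varsigma''(z)$ and $z\varsigma''(z)$ are
bounded. Lemma \ref{lem:construct}, with any $r<\gamma<(D'+m)/D'$, now gives an
exact $C^r$ model with $p+m$ parameters and $\rho_\Psi(s)=O(s)$.
\end{proof}

\begin{rem}
The values $2D/(D+m)$ in the second case of Theorem \ref{thm:exact} and $2D/q$
in Theorem \ref{thm:approx} are infima, and we do not claim that they are
attained. For Swish networks with $k\geq2$ and finite $r$, the range
$(r-1)D<m\leq(r-1)D'$ remains open. There, the results above give only
$1\leq\beta_r(m)\leq2$.
\end{rem}

\end{document}
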